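\documentclass[letterpaper,10pt,twocolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{\LARGE \bf Graph Growth and the Worst-Case Critical Value for Filtering in Large-scale Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kar, Sinopoli and Moura showed that a weakly detectable random sensor schedule keeps the Kalman filter covariance stochastically bounded, however rarely the sensors transmit. This paper asks how far that statement can be made independent of the size of the network. The plant is coupled along a bounded-degree graph with exponential growth rate $b$, its system matrix has norm at most $L>1$, and the noise covariances are bounded. A noisy reading of each node arrives with probability at least $\gamma$, under a schedule that is i.i.d.\ in time and arbitrarily correlated across sensors. We prove that the error variance at each node is stochastically bounded, uniformly over all such networks, if $\gamma>1-1/\min\{b,L^2\}$. When the inequality is reversed, we construct weakly detectable networks for which this fails. We also find the exact worst-case critical value for moments of every positive order. On graphs of subexponential growth no critical value for stochastic boundedness appears, even for general local sensors, provided the plant is uniformly observable. The upper bounds come from a dimension-free contraction inequality for fractional powers of conditional covariances, and the lower bounds from percolation on trees.
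\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

When the observations of an unstable plant are lost at random, the mean error covariance of the Kalman filter is bounded only if the arrival probability is large enough~\cite{Sinopoli}. Kar, Sinopoli and Moura found that this critical value disappears when boundedness in the mean is replaced by boundedness in probability. After the single sensor case~\cite{KSMweak,KM}, they treated networks in~\cite{KSM}. There it is enough that some detectable subset of sensors transmits with positive probability. The covariance is then stochastically bounded and has a unique attracting invariant distribution.

That result concerns one network at a time. With $N$ independent links, the probability that a given detectable subset transmits may be exponentially small in $N$. So the result leaves open whether the error at a given location stays under control as the network grows.

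We answer this question for plants coupled along a graph of bounded degree, with one sensor reading each node. If the balls of the graph grow subexponentially, as in a lattice, stochastic boundedness holds uniformly in the size for every positive arrival probability. If they grow exponentially, a critical value reappears. For the class of plants of norm at most $L$ it equals $1-1/\min\{b,L^2\}$, where $b$ is the growth rate. Once $L^2\ge b$, it depends on the graph alone.

For a fixed plant, much more is known than stochastic boundedness. Ergodicity holds for stationary random coefficients~\cite{Bougerol} and semi-Markov losses~\cite{Censi}. Tail exponents and critical values are computed in~\cite{Mo,Park}. Marelli et al.~\cite{Marelli} characterize mean stability, up to a boundary case, for general random measurement equations. These criteria involve the eigenvalues of the plant and the probability of losing observability, and they are not uniform in the dimension. They cannot detect the transition found here, because each network in our counterexample is mean stable. Sufficient conditions for mean stability in terms of the norm of the plant appear in~\cite{Quevedo}. Large-dimensional limits for stable plants are studied in~\cite{Vakili,Wang}, through the eigenvalue distribution and through spatial averages. The topology of the communication network, as opposed to that of the plant, is the subject of~\cite{Dana}. We know of no earlier work that identifies a critical value for size-independent stochastic boundedness.

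Several ideas come from other fields. The lower bound uses Lyons' second moment method for percolation on trees~\cite{Lyons}, with a choice of subtree in the spirit of Furstenberg (see~\cite[Ch.~3]{LyonsPeres}). Fractional moments and exponential weights are standard for random operators~\cite{AM,CT}. The main new tool is Lemma~\ref{lem:contract}.

Section~\ref{sec:form} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:noiseless} compares the filter with noiseless conditioning, and Section~\ref{sec:prop} introduces a functional that such conditioning contracts. The theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}

For symmetric matrices, $X\preceq Y$ and $X\ll Y$ mean that $Y-X$ is positive semidefinite and positive definite, respectively. The identity is $I$, the induced 2-norm is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm or the cardinality. For $X\succeq0$, $X^\alpha$ is the matrix power, whereas $X_{nn}^\alpha$ is the power of the entry $X_{nn}$. Time runs over $t=0,1,2,\dots$. Throughout, $L>1$, $0<\gamma<1$ and
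\[
p=1-\gamma .
\]

\section{Problem Formulation}
\label{sec:form}

\subsection{System Model}

Fix a countable graph $G$ whose degrees are at most $\Delta<\infty$. It need not be connected, so a sequence of finite graphs can be treated through its disjoint union. Let $B_k(n)$ be the ball of radius $k$ around the vertex $n$.

\begin{definition}[Growth rate]
Let $g_k=\sup_n|B_k(n)|$. Since $g_{k+l}\le g_kg_l$, the limit
\begin{equation}
\label{eq:b}
b=\lim_{k\to\infty}g_k^{1/k}=\inf_{k\ge1}g_k^{1/k}
\end{equation}
exists. It is called the growth rate of $G$.
\end{definition}

The lattices $\mathbb{Z}^d$ have $b=1$, and the $(d+1)$-regular tree has $b=d$.

A network on $G$ occupies a finite set $\V$ of $N$ vertices, called nodes. A matrix $F$ indexed by $\V$ is \emph{local} if $F_{nm}=0$ whenever $\dist(n,m)>1$ in $G$. The state $\mathbf{x}(t)\in\mathbb{R}^{\V}$ and the sensor readings obey
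\begin{align}
\mathbf{x}(t+1)&=A\mathbf{x}(t)+\mathbf{w}(t),\label{eq:plant}\\
y_n(t)&=x_n(t)+v_n(t),\qquad n\in\V.\label{eq:sensor}
\end{align}
The vectors $\mathbf{x}(0)$, $\mathbf{w}(t)$ and $\mathbf{v}(t)$, $t\ge0$, are independent centered Gaussians with covariances $P_0$, $Q\gg0$ and $R\gg0$.

As in~\cite{KSM}, a schedule $\mathcal{D}$ is a probability distribution on the subsets of $\V$. The sets $\I(t)$ are drawn i.i.d.\ from $\mathcal{D}$, independently of the Gaussian vectors. At time $t$ the estimator learns $\I(t)$ and the readings $y_n(t)$, $n\in\I(t)$. Let $\widehat{\mathbf{x}}(t)$ and $P(t)$ be the conditional mean and covariance of $\mathbf{x}(t)$ given everything received before time $t$. Then $P(t)$ solves the random Riccati equation of~\cite{KSM} and is a function of $\I(0),\dots,\I(t-1)$.

\begin{definition}[Network class]
\label{def:class}
The class $\mathfrak{N}(G,L,\gamma)$ consists of all networks on $G$, of any size, such that
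\begin{itemize}
\item[i] $A$ is local and $\|A\|\le L$;
\item[ii] $P_0\preceq I$, $Q\preceq I$ and $R\preceq I$;
\item[iii] $\Prob(n\in\I(t))\ge\gamma$ for every node $n$.
\end{itemize}
\end{definition}

\begin{remark}
Condition ii only fixes the units, since scaling $P_0,Q,R$ by a constant scales $P(t)$ by the same constant. Condition iii allows any dependence among the sensors. Nodes with $m$ state coordinates sent in one packet are therefore covered: replace each vertex by $m$ mutually adjacent copies, each joined to all copies of its neighbors. This does not change $b$.
\end{remark}

\subsection{Stability notions for families of networks}

A schedule is \emph{weakly detectable} if it gives positive probability to a set of sensors that together make the plant detectable. We recall the result to be sharpened~\cite{KSM}. If $A$ is unstable, $Q\gg0$ and $\mathcal{D}$ is weakly detectable, then
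\[
\lim_{K\to\infty}\sup_t\Prob(\|P(t)\|>K)=0,
\]
and $P(t)$ converges weakly, from every $P_0$, to a unique invariant distribution $\mu^{\mathcal{D}}$. We use this result only to speak of $\mu^{\mathcal{D}}$ in our examples.

\textbf{Example: Uncoupled nodes.}
Let $A=LI$, $Q=R=I$ and $P_0=0$, and let the sensors transmit independently with probability $\gamma$. For $t>k$, a node that was silent during the last $k$ steps has $P_{nn}(t)\ge L^{2k}$. Hence
\[
\Prob\big(\|P(t)\|\ge L^{2k}\big)\ge1-(1-p^k)^N,
\]
which tends to $1$ as $N\to\infty$. No size-independent bound on $\|P(t)\|$ is possible, although the law of each $P_{nn}(t)$ does not depend on $N$. The meaningful quantity is the error at an individual node.

\begin{definition}[Uniform stability]
A class of networks is \emph{uniformly stochastically bounded} (u.s.b.) if
\[
\lim_{K\to\infty}\sup\Prob\big(P_{nn}(t)>K\big)=0 .
\]
It is \emph{uniformly stable of order} $\alpha>0$ if
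\[
\sup\E\big[P_{nn}(t)^\alpha\big]<\infty .
\]
Both suprema run over all networks in the class, all nodes $n$ and all times $t$.
\end{definition}

By Markov's inequality, uniform stability of any order implies the u.s.b.\ property. By the portmanteau theorem, both bounds pass to weak limits of $P(t)$.

\section{Main Results: Critical Values}
\label{sec:main}

We begin with the critical value for stochastic boundedness.

\begin{theorem}
\label{th:sb}
Let $G$ have bounded degree and growth rate $b$, and put
\begin{equation}
\gamma_c=1-\frac{1}{\min\{b,L^2\}} .
\end{equation}
\begin{itemize}
\item[i] If $\gamma>\gamma_c$, then $\mathfrak{N}(G,L,\gamma)$ is u.s.b.
\item[ii] If $\gamma<\gamma_c$, it is not. More precisely, $pL^2>1$, and there is $c>0$ such that for each $k\ge1$ the class contains a network with a node $o$ satisfying
\begin{equation}
\label{eq:blow}
\mu^{\mathcal{D}}\Big(X:\ X_{oo}\ge\tfrac12(pL^2)^k\Big)\ge c .
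\end{equation}
In this network $A$ is unstable, $Q=R=I$, and the sensors transmit independently with probability $\gamma$. The schedule is weakly detectable, and $\sup_t\E\|P(t)\|<\infty$.
\end{itemize}
\end{theorem}

Theorem~\ref{th:sb} is the endpoint $\alpha\to0$ of a critical curve.

\begin{theorem}
\label{th:mom}
For $G$ as in Theorem~\ref{th:sb}, put
\begin{equation}
\Lambda_\alpha=
\begin{cases}
L^{2\alpha}\min\{b,L^2\}^{1-\alpha}, & 0<\alpha\le1,\\
L^{2\alpha}, & \alpha\ge1 .
\end{cases}
\end{equation}
The class $\mathfrak{N}(G,L,\gamma)$ is uniformly stable of order $\alpha$ if $\gamma>1-1/\Lambda_\alpha$, and it is not if $\gamma<1-1/\Lambda_\alpha$.
\end{theorem}

When $b=1$, the sensors need not read the state directly. For an integer $\ell\ge1$ and $0<\sigma\le1$, define $\mathfrak{N}_{\ell,\sigma}(G,L,\gamma)$ as in Definition~\ref{def:class}, with~(\ref{eq:sensor}) replaced by $\mathbf{y}(t)=C\mathbf{x}(t)+\mathbf{v}(t)$. Here $C$ is local, $\|C\|\le L$, and the plant is uniformly observable in the sense that
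\begin{equation}
\label{eq:obs}
\sum_{j=0}^{\ell-1}(CA^j)^T(CA^j)\succeq\sigma^2I .
\end{equation}
Rows of $C$ may vanish, so some nodes may carry no sensor.

\begin{theorem}
\label{th:general}
If $b=1$, then for all $L,\gamma,\ell,\sigma$ the class $\mathfrak{N}_{\ell,\sigma}(G,L,\gamma)$ is uniformly stable of some order $\alpha>0$. Consequently, these classes are u.s.b.\ for all values of the parameters if and only if $b=1$.
\end{theorem}

Finally, with independent links, only a small fraction of the nodes can have a large error.

\begin{theorem}
\label{th:typical}
Let $0<\alpha\le1$ and $pL^{2\alpha}<1$. There is a constant $K_0$, depending only on $\alpha,\gamma,L,\Delta$, such that every network in $\mathfrak{N}(G,L,\gamma)$ whose sensors transmit independently satisfies
\[
\sup_t\frac1N\sum_{n\in\V}\E\big[P_{nn}(t)^\alpha\big]\le K_0 .
\]
\end{theorem}

\textbf{Discussions:}
The critical value for uniform mean stability is $1-L^{-2}$ on every graph, as it is for a scalar plant~\cite{Sinopoli}. Passing to stochastic boundedness lowers it to $0$ if $b=1$, and to $1-1/b$ if $1<b<L^2$. If $b\ge L^2$, it does not lower it at all. For example, with $L=2$ the critical value for the mean is $3/4$. The value $\gamma_c$ is $0$ on $\mathbb{Z}^d$, $1/2$ on the binary tree, and $3/4$ on the tree with four children per vertex.

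The networks in~(\ref{eq:blow}) have at most $(\Delta+1)^k+1$ nodes. Below $\gamma_c$, the stationary error at a node therefore grows at least like a power of $N$, with probability bounded away from zero. An order $\alpha$ as in Theorem~\ref{th:typical} exists for every $\gamma>0$. In the same networks, the error at a uniformly chosen node thus remains stochastically bounded.

The positive results do not follow from counting paths of lost packets. For small $\gamma$, such paths percolate in space-time even over $G=\mathbb{Z}$. The optimal filter is limited only by the number of nodes from which uncertainty can arrive, however many paths it can take.

\section{Noiseless Conditioning Formulation}
\label{sec:noiseless}

Let $\mathbf{z}$ be a centered Gaussian vector with covariance $\Sigma$, and let $J$ be a set of its coordinates. The conditional covariance $\Sigma^\circ=\operatorname{Cov}(\mathbf{z}\mid\mathbf{z}_J)$ satisfies
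\begin{equation}
\label{eq:erase}
0\preceq\Sigma^\circ\preceq\Sigma,\qquad \Sigma^\circ_{nn}=0\ \text{ for } n\in J .
\end{equation}
We compare one step of the filter with this operation. Covariances are computed for a fixed realization of the schedule. We repeatedly use the fact that $P(t)$ is dominated by the error covariance of any predictor built from the same data.

Put $\mathbf{e}(t)=\mathbf{x}(t)-\widehat{\mathbf{x}}(t)$ and $\mathbf{z}(t)=\mathbf{e}(t)+\mathbf{v}(t)$. At time $t$ the estimator learns the coordinates of $\mathbf{z}(t)$ in $\I(t)$ exactly. Let $\Sigma(t)=P(t)+R$ be the covariance of $\mathbf{z}(t)$, and let $\Sigma^\circ(t)$ be its conditional covariance given these coordinates. Let $D_t$ be the diagonal projection on the nodes outside $\I(t)$.

\begin{lemma}
\label{lem:compare}
For a network in $\mathfrak{N}(G,L,\gamma)$ and any $\eta>0$,
\begin{align}
P(t+1)&\preceq(1+\eta)A\Sigma^\circ(t)A^T+c_\eta I,\label{eq:cmp1}\\
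P(t+1)&\preceq AD_tP(t)D_tA^T+(L^2+1)I,\label{eq:cmp2}
\end{align}
where $c_\eta=1+L^2(1+1/\eta)$.
\end{lemma}

\begin{proof}
We omit the time index. Let $\widehat{\mathbf{z}}=\E[\mathbf{z}\mid\mathbf{z}_{\I}]$. The predictor $A(\widehat{\mathbf{x}}+\widehat{\mathbf{z}})$ has error $A(\mathbf{z}-\widehat{\mathbf{z}}-\mathbf{v})+\mathbf{w}$, and $\mathbf{w}$ is independent of the first term. Apply
\[
(\mathbf{u}-\mathbf{v})(\mathbf{u}-\mathbf{v})^T\preceq(1+\eta)\mathbf{u}\mathbf{u}^T+(1+1/\eta)\mathbf{v}\mathbf{v}^T
\]
with $\mathbf{u}=\mathbf{z}-\widehat{\mathbf{z}}$ to obtain~(\ref{eq:cmp1}).

The predictor $A(\widehat{\mathbf{x}}+(I-D)\mathbf{z})$ has error $AD\mathbf{e}-A(I-D)\mathbf{v}+\mathbf{w}$. Its three terms are independent, which gives~(\ref{eq:cmp2}).
\end{proof}

\section{Properties of Fractional Trace Functionals}
\label{sec:prop}

In this section $0<\alpha\le1$. All random matrices take finitely many values, as $P(t)$ does, so all expectations are finite.

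\subsection{Facts about matrix powers}

The following facts are standard~\cite{Bhatia,Carlen}. Let $X,Y\succeq0$.
\begin{itemize}
\item[\textbf{F.1)}] For every matrix $F$, $\tr(FF^T)^\alpha=\tr(F^TF)^\alpha$. If $F$ has full column rank, then $(FF^T)^\alpha=F(F^TF)^{\alpha-1}F^T$.
\item[\textbf{F.2)}] (L\"owner--Heinz) If $X\preceq Y$, then $X^\alpha\preceq Y^\alpha$.
\item[\textbf{F.3)}] (Rotfel'd) $\tr(X+Y)^\alpha\le\tr X^\alpha+\tr Y^\alpha$.
\item[\textbf{F.4)}] The map $X\mapsto\tr X^\alpha$ is concave. Its tangent at $H\gg0$ gives
\[
\tr X^\alpha\le\alpha\tr(H^{\alpha-1}X)+(1-\alpha)\tr H^\alpha .
\]
\item[\textbf{F.5)}] (Weyl) If $F$ is square with eigenvalues $\lambda_i$, then $\sum_i|\lambda_i|^{2\alpha}\le\tr(FF^T)^\alpha$.
\end{itemize}
From F.1 and F.2 we also get
\begin{equation}
\label{eq:norm}
\tr(FXF^T)^\alpha\le\|F\|^{2\alpha}\tr X^\alpha .
\end{equation}

\subsection{The functional $m_U$}

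For $Z,X\succeq0$ let
\[
\Psi(Z,X)=\tr\big(Z^{1/2}XZ^{1/2}\big)^\alpha .
\]
By F.1, $\Psi(Z,FF^T)=\tr(F^TZF)^\alpha$. For a nonempty $U\subset\V$, let $\mathcal{Z}_U$ be the set of deterministic matrices $Z\succeq0$ that vanish outside $U\times U$ and have $\tr Z\le1$. For a random matrix $X\succeq0$ define
\begin{equation}
m_U(X)=\sup_{Z\in\mathcal{Z}_U}\E\,\Psi(Z,X).
\end{equation}

\begin{lemma}
\label{lem:basic}
The functional $m_U$ is order-preserving, subadditive and homogeneous of degree $\alpha$. Moreover,
\[
m_{\{n\}}(X)=\E X_{nn}^\alpha,\qquad m_U(I)=|U|^{1-\alpha}.
\]
If $A$ is local with $\|A\|\le L$, and $U'$ contains all nodes within distance $1$ of $U$, then
\[
m_U(AXA^T)\le L^{2\alpha}m_{U'}(X).
\]
\end{lemma}

\begin{proof}
The first sentence follows from F.2, F.3 and the definition. The formula for $m_{\{n\}}$ is immediate. By concavity, $\tr Z^\alpha$ is largest on $\mathcal{Z}_U$ when $Z$ has $|U|$ eigenvalues equal to $1/|U|$, which gives $m_U(I)$.

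Finally, $\Psi(Z,AXA^T)=\Psi(A^TZA,X)$. For $Z\in\mathcal{Z}_U$, the matrix $A^TZA$ vanishes outside $U'\times U'$ and has trace at most $L^2$.
\end{proof}

Random conditioning contracts $m_U$ by the factor $p$, for every $\alpha\in(0,1]$ and in every dimension.

\begin{lemma}
\label{lem:contract}
Let $\Sigma\succeq0$ be a random matrix. Let $J$ be a random set of coordinates, independent of $\Sigma$, with $\Prob(n\notin J)\le p$ for every $n$. Let $\Sigma^\circ$ be any random matrix satisfying~(\ref{eq:erase}). Then
\begin{align}
\E\tr(\Sigma^\circ)^\alpha&\le p\,\E\tr\Sigma^\alpha,\label{eq:con1}\\
m_U(\Sigma^\circ)&\le p\,m_U(\Sigma)\quad\text{for every }U.\label{eq:con2}
\end{align}
\end{lemma}

\begin{proof}
The matrix $(\Sigma^\circ)^\alpha$ has the same kernel as $\Sigma^\circ$, so its diagonal vanishes on $J$. By F.2,
\[
\tr(\Sigma^\circ)^\alpha\le\sum_{n\notin J}(\Sigma^\alpha)_{nn}.
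\]
Taking expectations gives~(\ref{eq:con1}).

The hypotheses pass to principal submatrices, and $m_U$ depends only on the $U\times U$ submatrix. For~(\ref{eq:con2}) we may therefore assume that $U$ is the whole index set. Let $D$ be the diagonal projection on the complement of $J$. Fix $Z\in\mathcal{Z}_U$ and $\delta>0$, and put
\[
p_\delta=p+\delta|U|,\qquad Y=\big(\E[DZD]+\delta I\big)/p_\delta .
\]
The matrix $Y$ is deterministic and positive definite. It belongs to $\mathcal{Z}_U$ because $\tr\E[DZD]\le p$. Define
\[
W(X)=Y^{-1/2}\big(Y^{1/2}XY^{1/2}\big)^\alpha Y^{-1/2}.
\]
Then $\tr(YW(X))=\Psi(Y,X)$, and $W$ is order-preserving by F.2.

We claim that, for every realization,
\begin{equation}
\label{eq:tangent}
\Psi(Z,\Sigma^\circ)\le\alpha\tr\big(DZD\,W(\Sigma)\big)+(1-\alpha)\Psi(Y,\Sigma^\circ).
\end{equation}
This is clear if $\Sigma^\circ=0$. Otherwise write $\Sigma^\circ=FF^T$ with $F$ of full column rank, and let $H=F^TYF\gg0$. Applying F.1 to $Y^{1/2}F$ gives $W(\Sigma^\circ)=FH^{\alpha-1}F^T$. Applying F.4 to $F^TZF$ then gives
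\[
\Psi(Z,\Sigma^\circ)\le\alpha\tr\big(ZW(\Sigma^\circ)\big)+(1-\alpha)\Psi(Y,\Sigma^\circ).
\]
The rows of $F$ indexed by $J$ vanish, so $DF=F$. Hence
\[
\tr\big(ZW(\Sigma^\circ)\big)=\tr\big(DZD\,W(\Sigma^\circ)\big).
\]
Since $W(\Sigma^\circ)\preceq W(\Sigma)$, the claim follows.

By the independence of $D$ and $\Sigma$,
\begin{align*}
\E\tr\big(DZD\,W(\Sigma)\big)&=\tr\big(\E[DZD]\,\E W(\Sigma)\big)\\
&\le p_\delta\,\E\Psi(Y,\Sigma)\le p_\delta\,m_U(\Sigma).
\end{align*}
Take expectations in~(\ref{eq:tangent}), use $Y\in\mathcal{Z}_U$ in the last term, and take the supremum over $Z$. The result is
\[
m_U(\Sigma^\circ)\le\alpha p_\delta\,m_U(\Sigma)+(1-\alpha)\,m_U(\Sigma^\circ).
\]
All terms are finite. Rearranging and letting $\delta\to0$ proves~(\ref{eq:con2}).
\end{proof}

\section{Theorems~\ref{th:sb}--\ref{th:typical}: Proofs}
\label{sec:proofs}

\subsection{Upper bounds in Theorems~\ref{th:sb} and~\ref{th:mom}}

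Let $0<\alpha\le1$ and $\eta>0$, and set
\begin{equation}
\label{eq:rho}
\rho=pL^{2\alpha}(1+\eta)^\alpha,\qquad c_1=\rho+c_\eta^\alpha\ge1 .
\end{equation}
Fix a network and a node $n$. Let $u_k(t)=m_{B_k(n)\cap\V}(P(t))$. The matrix $\Sigma(t)\preceq P(t)+I$ is independent of $\I(t)$. So~(\ref{eq:cmp1}) and Lemmas~\ref{lem:basic} and~\ref{lem:contract} give
\begin{align*}
u_k(t+1)&\le\rho\big(u_{k+1}(t)+g_{k+1}^{1-\alpha}\big)+c_\eta^\alpha g_k^{1-\alpha}\\
&\le\rho\,u_{k+1}(t)+c_1g_{k+1}^{1-\alpha}.
\end{align*}
Also $u_k(0)\le g_k^{1-\alpha}$. Iterating, we obtain for all $t$
\begin{equation}
\label{eq:series}
\E\big[P_{nn}(t)^\alpha\big]=u_0(t)\le c_1\sum_{k\ge0}\rho^k g_{k+1}^{1-\alpha}.
\end{equation}
The right side does not depend on the network, the node or the time. It is finite for small $\eta$ whenever $pL^{2\alpha}b^{1-\alpha}<1$.

Suppose now that $p\Lambda_\alpha<1$. If $b\le L^2$, this is exactly the condition just found. If $b>L^2$, it says that $pL^2<1$. Then~(\ref{eq:series}) bounds the first moment, and hence the moment of order $\alpha$.

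For $\alpha>1$ we use~(\ref{eq:cmp2}). Fix $t$, let $\boldsymbol{\zeta}_0$ be the unit vector of the node $n$, and put $\boldsymbol{\zeta}_{k+1}=D_{t-1-k}A^T\boldsymbol{\zeta}_k$ for $0\le k<t$. Iterating~(\ref{eq:cmp2}) gives
\[
P_{nn}(t)\le(L^2+1)\sum_{k=0}^{t}|\boldsymbol{\zeta}_k|^2 .
\]
For a fixed vector $\mathbf{u}$ and any time $s$,
\[
\E|D_s\mathbf{u}|^{2\alpha}\le|\mathbf{u}|^{2\alpha-2}\,\E|D_s\mathbf{u}|^2\le p|\mathbf{u}|^{2\alpha}.
\]
Independence in time yields $\E|\boldsymbol{\zeta}_k|^{2\alpha}\le(pL^{2\alpha})^k$. If $pL^{2\alpha}<1$, Minkowski's inequality bounds $\E[P_{nn}(t)^\alpha]$ uniformly. This proves the positive part of Theorem~\ref{th:mom}.

If $\gamma>\gamma_c$, then $p\min\{b,L^2\}<1$, so $p\Lambda_\alpha<1$ for small $\alpha$. Part i of Theorem~\ref{th:sb} follows.

\subsection{Lower bounds in Theorems~\ref{th:sb} and~\ref{th:mom}}

We first find in $G$ a tree that carries a well-spread unit flow.

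\begin{lemma}
\label{lem:tree}
Let $1<\beta<b$ and $k\ge1$. Then $G$ contains as a subgraph a finite tree $\mathcal{T}$, with root $o$ and all leaves at depth $k$, that has positive vertex weights $\theta$ with the following properties:
\begin{itemize}
\item[i] $\theta(o)=1$, and the weight of each non-leaf is the sum of the weights of its children;
\item[ii] $\theta(u)\le\beta^{-j}$ for each $u$ at depth $j$.
\end{itemize}
\end{lemma}

\begin{proof}
By~(\ref{eq:b}), $g_r\ge b^r$. So some sphere $S$ in $G$, of radius $s\le r$, has at least $b^r/(r+1)$ vertices. Choose $r$ so large that $|S|\beta^{-s}>\Delta^k$.

Take a breadth-first search tree from the center of $S$, and keep only the paths leading to $S$. For a vertex $u$ of this tree, let $h(u)$ be $s$ minus its depth. Let $f(u)$ be the number of vertices of $S$ in the subtree rooted at $u$. Choose $o$ to maximize $f(u)\beta^{-h(u)}$. Comparison with the center gives
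\[
\Delta^{h(o)}\ge f(o)\ge f(o)\beta^{-h(o)}\ge|S|\beta^{-s}>\Delta^k,
\]
so $h(o)>k$.

Let $\mathcal{T}$ consist of $o$ and its descendants within $k$ generations, and put $\theta=f/f(o)$. Property i holds by construction. For $u$ at depth $j$ in $\mathcal{T}$, maximality gives $\theta(u)\le\beta^{h(u)-h(o)}=\beta^{-j}$.
\end{proof}

\emph{The network.}
Suppose $b>1$ and take $\mathcal{T}$ from Lemma~\ref{lem:tree}. Since $G$ is infinite, we may add a vertex $*$ outside $\mathcal{T}$ and set $\V=\mathcal{T}\cup\{*\}$. Choose $a\in(1,L]$ with $pa^2<1$. Define
\begin{equation}
A_{**}=a,\qquad A_{uu'}=L\sqrt{\theta(u')/\theta(u)}
\end{equation}
for each child $u'$ of $u$, and let all other entries vanish. The rows of $A$ have disjoint supports and norms at most $L$, so $\|A\|\le L$.

Let $Q=R=I$ and $P_0=0$, and let the sensors transmit independently with probability $\gamma$. The plant is unstable. The schedule is weakly detectable, because all sensors transmit together with positive probability.

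The covariance $P(t)$ is block diagonal. Its tree block is bounded in $t$, because $A$ is nilpotent there. Its remaining entry has bounded mean, by~(\ref{eq:cmp2}) and $pa^2<1$. Hence $\sup_t\E\|P(t)\|<\infty$.

\begin{lemma}
\label{lem:hidden}
In this network, for every $t>k$, we have $P_{oo}(t)\ge L^{2k}\Theta$, where $\Theta\ge0$ has a law that does not depend on $t$ and
\begin{equation}
\label{eq:moments}
\E\Theta=p^k,\qquad \E\Theta^2\le p^{2k}\sum_{j=0}^k(p\beta)^{-j}.
\end{equation}
\end{lemma}

\begin{proof}
For a leaf $n$, let $o=n_0,n_1,\dots,n_k=n$ be its path from the root. The noise sample $w_n(t-k-1)$ enters only the state variables $x_{n_j}(t-j)$, $0\le j\le k$. Its coefficient in $x_o(t)$ is $L^k\sqrt{\theta(n)}$.

Call $n$ \emph{hidden} if $n_j\notin\I(t-j)$ for $1\le j\le k$. Let $\Theta$ be the total weight of the hidden leaves. Given the schedule, the noise samples of the hidden leaves enter no reading received before time $t$. They are also independent of each other and of all remaining noise samples. Their full variance therefore stays in the prediction error, and $P_{oo}(t)\ge L^{2k}\Theta$.

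Each leaf is hidden with probability $p^k$, and the weights at each depth sum to $1$. So $\E\Theta=p^k$. Two leaves whose last common ancestor has depth $j$ are both hidden with probability $p^{2k-j}$. The sum of $\theta(n)\theta(n')$ over such ordered pairs is at most
\[
\sum_{u\text{ at depth }j}\theta(u)^2\le\beta^{-j}.
\]
Summing over $j$ gives the second bound.
\end{proof}

\emph{Part ii of Theorem~\ref{th:sb}.}
If $\gamma<\gamma_c$, then $pb>1$ and $pL^2>1$. Fix $\beta\in(1/p,b)$. By~(\ref{eq:moments}) and the Paley--Zygmund inequality,
\[
\Prob\big(\Theta\ge\tfrac12p^k\big)\ge\frac{(\E\Theta)^2}{4\,\E\Theta^2}\ge\frac14\Big(1-\frac1{p\beta}\Big)=:c .
\]
Thus $P_{oo}(t)\ge\frac12(pL^2)^k$ with probability at least $c$, for all $t>k$. Since $k$ is arbitrary, the class is not u.s.b. The set in~(\ref{eq:blow}) is closed, so the bound passes to $\mu^{\mathcal{D}}$.

\emph{Negative part of Theorem~\ref{th:mom}.}
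Suppose $p\Lambda_\alpha>1$. If $\alpha\ge1$ or $b=1$, then $\Lambda_\alpha=L^{2\alpha}$. The uncoupled example of Section~\ref{sec:form} has $\E[P_{nn}(t)^\alpha]\ge(pL^{2\alpha})^k$ for $t>k$, which is unbounded.

Otherwise $\alpha<1$ and $b>1$. Then $pL^2>1$, and we can choose $\beta\in(1,b)$ with $pL^{2\alpha}\beta^{1-\alpha}>1$. Put $q=\min\{1,p\beta\}$. For either value of the minimum, $(pL^2)^\alpha q^{1-\alpha}>1$. H\"older's inequality gives
\[
(\E\Theta)^{2-\alpha}\le\E[\Theta^\alpha]\,(\E\Theta^2)^{1-\alpha},
\]
and~(\ref{eq:moments}) gives $\E\Theta^2\le(k+1)p^{2k}q^{-k}$. Hence, for $t>k$,
\[
\E\big[P_{oo}(t)^\alpha\big]\ge\frac{\big((pL^2)^\alpha q^{1-\alpha}\big)^k}{k+1}.
\]
This tends to infinity with $k$. Theorems~\ref{th:sb} and~\ref{th:mom} are proved.

\subsection{Proof of Theorem~\ref{th:general}}

Let $b=1$. The constants $\tau,\kappa,\kappa_1,\kappa_2$ below depend only on $G,L,\ell,\sigma$.

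\emph{Weights.}
Fix a network and a node $o$. Let $\Gamma$ be diagonal, with
\[
\Gamma_{nn}=\exp\big(-\tau\min\{\dist(n,o),r\}\big),
\]
where $r\ge0$ will be chosen last. Let $F$ be $A^\ell$ or one of the matrices $CA^j$, $0\le j<\ell$. Its entries are bounded by $L^\ell$ and vanish between nodes at distance greater than $\ell$. Bounding row and column sums gives
\[
\|\Gamma F\Gamma^{-1}-F\|\le g_\ell L^\ell(e^{\tau\ell}-1).
\]
Choose $\tau>0$ so that the right side is at most $\sigma/(2\sqrt\ell)$.

Let $O$ be the matrix obtained by stacking $\Gamma CA^j\Gamma^{-1}$, $0\le j<\ell$. By~(\ref{eq:obs}), its smallest singular value is at least $\sigma/2$. Put
\[
M=\Gamma A^\ell\Gamma^{-1}(O^TO)^{-1}O^T .
\]
Then $MO=\Gamma A^\ell\Gamma^{-1}$, and $\|M\|,\|O\|\le\kappa_1$.

\emph{A block of $\ell$ steps.}
Stack the vectors $\Gamma\big(\mathbf{y}(t+j)-CA^j\widehat{\mathbf{x}}(t)\big)$, $0\le j<\ell$, into one vector $\mathbf{z}$. Let $\bar\Gamma$ be block diagonal with $\ell$ copies of $\Gamma$. Then
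\begin{gather*}
\mathbf{z}=O\Gamma\mathbf{e}(t)+\bar\Gamma\boldsymbol{\nu},\\
\Gamma\big(\mathbf{x}(t+\ell)-A^\ell\widehat{\mathbf{x}}(t)\big)=M\mathbf{z}-M\bar\Gamma\boldsymbol{\nu}+\Gamma\boldsymbol{\nu}' .
\end{gather*}
Here $\boldsymbol{\nu}$ and $\boldsymbol{\nu}'$ are fixed linear functions of the noises at times $t,\dots,t+\ell-1$. They are independent of $\mathbf{e}(t)$, and their covariances are at most $\kappa I$. We take $\kappa$ so large that also $P(s)\preceq\kappa I$ for $s<\ell$.

The covariance $\Sigma$ of $\mathbf{z}$ is a function of $P(t)$, and
\[
\Sigma\preceq O\,\Gamma P(t)\Gamma\,O^T+\kappa\bar\Gamma^2 .
\]
The set $J$ of received coordinates of $\mathbf{z}$ is independent of $\Sigma$, and it misses each coordinate with probability at most $p$. Let $\Sigma^\circ=\operatorname{Cov}(\mathbf{z}\mid\mathbf{z}_J)$. The predictor $A^\ell\widehat{\mathbf{x}}(t)+\Gamma^{-1}M\,\E[\mathbf{z}\mid\mathbf{z}_J]$ shows that
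\[
\Gamma P(t+\ell)\Gamma\preceq3\big(M\Sigma^\circ M^T+\kappa M\bar\Gamma^2M^T+\kappa\Gamma^2\big).
\]
For $0<\alpha\le1$ put $\phi(t)=\E\tr(\Gamma P(t)\Gamma)^\alpha$. By F.2, F.3, (\ref{eq:norm}) and~(\ref{eq:con1}),
\begin{equation}
\label{eq:block}
\phi(t+\ell)\le p\,(3\kappa_1^4)^\alpha\phi(t)+\kappa_2\tr\Gamma^{2\alpha}.
\end{equation}

\emph{Conclusion.}
Choose $\alpha$ so small that $p(3\kappa_1^4)^\alpha<1$. This choice does not depend on the network or on $r$. Now choose $r$ with $Ne^{-2\alpha\tau r}\le1$. Then
\[
\tr\Gamma^{2\alpha}\le1+\sum_{k\ge0}g_ke^{-2\alpha\tau k},
\]
and the series converges because $b=1$. Since $\phi(s)\le\kappa^\alpha\tr\Gamma^{2\alpha}$ for $s<\ell$, (\ref{eq:block}) bounds $\phi(t)$ uniformly. As $\Gamma_{oo}=1$, the largest eigenvalue of $\Gamma P(t)\Gamma$ is at least $P_{oo}(t)$. Hence $\E[P_{oo}(t)^\alpha]\le\phi(t)$, which proves the first assertion.

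Conversely, $\mathfrak{N}(G,L,\gamma)\subset\mathfrak{N}_{1,1}(G,L,\gamma)$. If $b>1$, Theorem~\ref{th:sb} shows that this class is not u.s.b.\ for small $\gamma$.

\subsection{Proof of Theorem~\ref{th:typical}}

Choose $\eta$ so that $\rho<1$ in~(\ref{eq:rho}). Put $\phi(t)=\E\tr P(t)^\alpha$. By (\ref{eq:cmp1}), F.3, (\ref{eq:norm}) and~(\ref{eq:con1}),
\[
\phi(t+1)\le\rho\,\phi(t)+c_1N .
\]
Since $\phi(0)\le N$, we have $\phi(t)\le c_1N/(1-\rho)$ for all $t$.

It remains to pass from eigenvalues to diagonal entries. Fix $t$, order the nodes, and let
\[
s_n=\operatorname{Var}\big(z_n(t)\mid z_m(t):\ m\in\I(t),\ m<n\big).
\]
Then $\Sigma^\circ_{nn}(t)\le s_n$. Because the sensors transmit independently, $s_n$ is independent of the event $\{n\in\I(t)\}$.

Consider the principal submatrix of $\Sigma(t)$ on $\I(t)$. The numbers $\sqrt{s_n}$, $n\in\I(t)$, are the diagonal entries of its Cholesky factor, and hence the eigenvalues of that factor. By F.5 and~(\ref{eq:norm}),
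\[
\sum_{n\in\I(t)}s_n^\alpha\le\tr\Sigma(t)^\alpha .
\]
Taking expectations gives
\begin{equation}
\label{eq:diag}
\gamma\sum_n\E\big[\Sigma^\circ_{nn}(t)^\alpha\big]\le\phi(t)+N .
\end{equation}
Finally, (\ref{eq:cmp1}) and the locality of $A$ imply
\[
P_{nn}(t+1)\le(1+\eta)L^2\sum_{m\in B_1(n)\cap\V}\Sigma^\circ_{mm}(t)+c_\eta .
\]
Raise this to the power $\alpha$, use subadditivity, and sum over $n$. Each $m$ occurs at most $\Delta+1$ times, so~(\ref{eq:diag}) gives the theorem for $t\ge1$. The case $t=0$ follows from $P_0\preceq I$.

\section{Conclusions}
\label{sec:concl}

For local, uniformly observable plants of bounded norm on a bounded-degree graph, the absence of a critical value found in~\cite{KSM} persists uniformly in the network size exactly when the graph grows subexponentially. When each sensor reads its own node, the worst-case critical values for stochastic boundedness and for all moments are explicit functions of the growth rate and the norm bound.

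Three questions are not settled here. We do not decide what happens at the critical values themselves. For general sensors and $b>1$, we prove only that the critical value is at least $\gamma_c$. Finally, our extremal plants are far from normal, and the critical value for symmetric $A$ may be smaller.

\end{document}
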